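\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\Prob}}
\newcommand{\oP}{o_{\Prob}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tphi}{\tilde\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\av}{av}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A break in the reproduction rate reveals the endogeneity of a Hawkes process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
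The share of the events of a Hawkes process that are triggered by earlier events cannot be estimated uniformly from a stationary record unless the memory of the process is restricted, because remote excitation is confounded with the baseline. We show that one abrupt change in the reproduction rate removes this obstruction. We work in the locally stationary model with separable kernel, where the baseline, the reproduction rate and the kernel are nonparametric and the date of the change is unknown. The endogeneity ratio at that date is estimable at rate $T^{-1/4}$ with no condition on the tail mass of the kernel, and this rate is minimax. The estimator is non-local: it compares the relaxation after the break with the spectrum of fluctuations recorded far from it. When the tail mass is of order $t^{-\gamma}$, we find the minimax rate for the reproduction rate for every $\gamma\in(0,1)$. It has four regimes, and is always polynomially faster than stationary data or local estimators allow.\\

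\noindent\textbf{Mathematics Subject Classification (2020)}: 62M09, 62G20, 62M15, 60G55.\\
\noindent\textbf{Keywords}: Hawkes processes, locally stationary process, branching ratio, long memory, minimax estimation.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
A linear Hawkes process $(N_t)$ is a point process with intensity
\[
\lambda_t=\mu+\int_{(-\infty,t)}\varphi(t-s)\dif N_s .
\]
In the cluster representation of~\cite{HO}, each event is either an immigrant or the child of an earlier event. In the stationary regime, the proportion of children equals the reproduction rate $\varrho=\int_0^\infty\varphi$. This number measures how much of the activity a system generates by itself, and it is often the reason for fitting the model.

It is also fragile. On the same futures contract, \cite{FS12} found a subcritical and rising value with exponential kernels, whereas \cite{HBB} found a stable value near one with power-law kernels; see also~\cite{FS15,Lee}. The difficulty is that excitation at long lags averages out and acts like a baseline. For a stationary process observed on $[0,T]$ under a power-law memory envelope of index $\gamma$, Herrera-Mar\'in~\cite{HM} proved the minimax lower bound $T^{-\gamma/(2\gamma+1)}$. The exponent vanishes with $\gamma$, so any uniform guarantee rests on a prior bound on the memory.

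Deschatre, Gruet and Lotz~\cite{DGL} consider locally stationary Hawkes processes~\cite{RSS} with baseline $\mu(t/T)$ and separable kernel $g(t/T)\varphi(t-s)$. For a parametric kernel and baseline, they study the maximum likelihood estimator computed on the whole trajectory and test whether $g$ is constant. They find that it is not on the German intraday power market, and ask how their global estimator compares with local ones, such as those of~\cite{CP,MM,RS}. We show that variation in $g$ carries information about the \emph{level} of endogeneity which stationary data lack, and that a non-local estimator is needed to use it.

\subsection{Contributions}
We observe on $[0,T]$ one trajectory of a univariate process with intensity
\begin{equation}\label{equ:model}
\lambda_t=\mu\bigl(\tfrac tT\bigr)+g\bigl(\tfrac tT\bigr)\Bigl[b(t)+\int_{[0,t)}\varphi(t-s)\dif N_s\Bigr].
\end{equation}
The function $b$ represents the excitation inherited from the unobserved past. The case $b=0$ is the univariate linear model of~\cite{DGL}. The functions $\mu,g,\varphi,b$ are unknown and nonparametric.

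Suppose that $\mu$ is Lipschitz, and that $g$ is Lipschitz apart from one jump at an unknown point $x_0$. Theorem~\ref{thm:upper} estimates $\mu(x_0)$ and the endogeneity ratio at rate $T^{-1/4}$, uniformly over kernels whose tail mass may decay arbitrarily slowly. Theorem~\ref{thm:lower} shows that this rate is optimal, and that no estimator is uniformly consistent without the jump. If the process is stationary before the break, its reproduction rate is estimable at the same rate (Corollary~\ref{coro:stationary}). This holds even when most of the mass of the kernel lies at lags longer than the whole record.

If the tail mass is of order $t^{-\gamma}$, Theorem~\ref{thm:tail} gives the minimax rate for the time-dependent reproduction rate at a point far from the break. Its exponent is as follows.
\[
\begin{array}{c|cccc}
\gamma & (0,\frac14] & [\frac14,\frac13] & [\frac13,\frac12] & [\frac12,1)\\[2pt]\hline
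\text{exponent} & \gamma & 1/4 & \gamma/(1+\gamma) & 1/3
\end{array}
\]
The same theorem treats a continuous non-constant $g$ with a constant baseline, for which the exponent is $\min(\gamma,1/3)$. All these exponents exceed $\gamma/(2\gamma+1)$, which local estimators cannot improve (Proposition~\ref{prop:local}).

\subsection{Relation to other works and principle of the proof}
The closest works are~\cite{DGL}, for the model, and~\cite{HM}, for the minimax problem. Semiparametric efficiency in the regular case is studied in~\cite{DR}. Relaxation after a shock is used to separate endogenous from exogenous causes in~\cite{SH}, and~\cite{So} distinguishes transient changes of the reproduction rate from changes of the baseline by model selection. We know of no earlier estimator of endogeneity that is uniformly consistent without a tail condition.

The proof rests on three identities. Let $g_\pm$ be the values of $g$ on either side of the break, $m_-$ the mean intensity just before it, and $\tphi(q)=\int_0^Te^{-qt}\varphi(t)\dif t$. The break multiplies the whole endogenous part of the intensity, however old its causes, and leaves the baseline unchanged. The mean intensity therefore jumps by
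\begin{equation}\label{equ:J}
J=(g_+/g_--1)\,(m_--\mu(x_0)).
\end{equation}
This is the logic of regression discontinuity~\cite{HTK}. However, $J$ cannot be measured directly, since the jump triggers a cascade of unknown duration. An exponential average over a time $1/q$ measures instead
\begin{equation}\label{equ:D}
D(q)=\frac{J}{1-g_+\tphi(q)},
\end{equation}
with noise of order $q^{1/2}$.

The same cascade amplifies spontaneous fluctuations. Where $g=a$, the normalised Bartlett spectrum is $s_a(\omega)=|1-a\tphi(\ii\omega)|^{-2}$. Poisson's formula for the bounded harmonic function $\log|1-a\tphi|$ on the right half-plane gives
\begin{equation}\label{equ:szego}
-\log\bigl(1-a\tphi(q)\bigr)=\frac12\int_\R P_q(\omega)\log s_a(\omega)\dif\omega,
\qquad P_q(\omega)=\frac{q}{\pi(q^2+\omega^2)} .
\end{equation}
This is the Kolmogorov--Szeg\H{o} factorisation, which was applied to Hawkes kernels in~\cite{BDM}. Log-periodogram estimates of such integrals go back to~\cite{DJ}, and we use the block periodograms of~\cite{We}. At $q=1$, formula~\eqref{equ:szego} yields $g$ up to a constant factor. At small $q$ it yields the denominator of~\eqref{equ:D}, with noise of order $(qT)^{-1/2}$. The two noises balance at $q=T^{-1/2}$, much as in volatility estimation from noisy prices~\cite{GJ}. The main task is to control the spectral estimates without any mixing rate, while $\mu$ and $g$ drift.

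\section{Setting}

\subsection{Model and assumptions}
Fix $L\geq16$ and $\bar\varrho\in[1/2,1)$. The parameter $\vartheta=(\mu,g,\varphi,b)$ of~\eqref{equ:model} consists of non-negative functions and may depend on $T$.

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel is integrable and vanishes on $(-\infty,0)$, with $\int_0^1\varphi\geq1/L$ and $\int_0^T\varphi\leq1$. The function $(1+t)\varphi(t)$ has total variation at most $L$ on $\R$.
\end{assumption}

\begin{remark}
For a non-increasing kernel this variation is at most $2\varphi(0)+2\int_0^\infty\varphi$. The assumption thus imposes no rate of decay on $\int_t^\infty\varphi$, and no continuity.
\end{remark}

\begin{assumption}[Baseline, stability and past]\label{ass:baseline}
The baseline is $L$-Lipschitz, $\mu\leq L$, and $1/L\leq g\leq\bar\varrho$. The function $b$ is absolutely continuous, and $b(t)$, $(1+t)|b'(t)|$ and $\int_0^T|b'|$ are at most $L$. Finally, $\mu(t/T)+g(t/T)b(t)\geq1/L$ on $[0,T]$.
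\end{assumption}

\begin{assumption}[Break]\label{ass:break}
For some $x_0\in[1/3,2/3]$, the function $g$ is $L$-Lipschitz on $[0,x_0)$ and on $[x_0,1]$. The values $g_-=g(x_0-)$ and $g_+=g(x_0)$ satisfy $|g_+-g_-|\geq1/L$.
\end{assumption}

Write $\tau=x_0T$, $m(t)=\E[\lambda_t]$ and $m_-=m(\tau-)$. The \emph{endogeneity ratio} at the break and the \emph{reproduction rate} are
\[
\mathfrak e=1-\frac{\mu(x_0)}{m_-},\qquad\varrho(x)=g(x)\int_0^\infty\varphi .
\]
Thus $\mathfrak e$ is the share of the mean activity just before the break that is due to earlier events, observed or not.

The symbols $\OP$ and $\oP$ are always uniform over the class of parameters under consideration. For instance, $Z_T=\OP(\epsilon_T)$ means that $\limsup_T\sup_\vartheta\Prob_\vartheta(|Z_T|>A\epsilon_T)\to0$ as $A\to\infty$. We call $\epsilon_T$ the \emph{minimax rate} if some estimator has error $\OP(\epsilon_T)$ and none has error $\oP(\epsilon_T)$.

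\subsection{A non-local estimator}
Set $p=T^{-1/2}$ and $k=10/(1-\bar\varrho)$. Any statistic below is set to zero when it is undefined.

\emph{Spectral statistics.} A \emph{window} $I$ is an interval of length $W=nB$ divided into $n$ blocks $I_j=[t_j,t_j+B)$. It is \emph{short} if $(n,B)=(\lfloor T^{1/3}\rfloor,T^{1/3})$ and \emph{long} if $(n,B)=(\lfloor T^{1/4}\rfloor,T^{5/8})$. Fix a real $h\in C_c^\infty(0,1)$ with $\int h^2=1$, let $h_j(t)=B^{-1/2}h((t-t_j)/B)$, and put
\[
\hat m_I=\frac{N(I)}{W},\qquad
\hat S_I(\omega)=\frac1n\sum_{j=1}^n\Bigl|\int h_j(t)e^{-\ii\omega t}\Bigl(\dif N_t-\frac{N(I_j)}B\dif t\Bigr)\Bigr|^2 .
\]
Let $\Log y$ be the logarithm of the point of $[1/8,\,2(1-\bar\varrho)^{-2}]$ nearest to $y$. For a weight $w$, define
\[
\hat\Lambda_I(w)=\frac12\int_\R w(\omega)\Log\frac{\hat S_I(\omega)}{\hat m_I}\dif\omega,
\qquad \hat a_I=1-e^{-\hat\Lambda_I(P_1)} .
\]
In view of~\eqref{equ:szego}, $\hat a_I$ estimates the value of $g\,\tphi(1)$ on $I$. The drift of the baseline contaminates the lowest frequencies, so in place of $P_p$ we use a weight that vanishes at zero:
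\begin{equation}\label{equ:Q}
Q(\omega)=kP_{kp}(\omega)-P_p(\omega)=\frac{(k^2-1)\,p\,\omega^2}{\pi(k^2p^2+\omega^2)(p^2+\omega^2)} .
\end{equation}
Let $\mathcal I$ be a maximal family of consecutive long windows in $[3T/4,T]$, and write $\av_I$ for the average over $I\in\mathcal I$.

\emph{Statistics at the break.} With $\Delta=T^{1/4}$, let $\hat\tau$ be the first maximiser of $|N(t,t+\Delta]-N(t-\Delta,t]|$ over $t\in\Delta\mathbb Z\cap[T/4,3T/4]$. Put
\[
\hat m(q)=qN(\hat\tau-1/q,\hat\tau],\qquad
\hat D(q)=q\int_{(\hat\tau,T]}e^{-q(t-\hat\tau)}\dif N_t-\hat m(q).
\]
Let $\hat a_-$ and $\hat a_+$ be the values of $\hat a_I$ on the short windows $[\hat\tau-3W,\hat\tau-2W)$ and $[\hat\tau+2W,\hat\tau+3W)$.

\emph{Matching.} For a candidate value $y$ of $J$, define
\[
\hat A_I(y,q)=1-\frac{\hat a_I}{\hat a_+}\Bigl(1-\frac y{\hat D(q)}\Bigr),\qquad
\Gamma(y)=\av_I\bigl[\hat\Lambda_I(Q)+k\log\hat A_I(y,kp)-\log\hat A_I(y,p)\bigr].
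\]
Let $\mathcal Y$ be the interval of those $y$ for which $\hat A_I(y,q)\in[(1-\bar\varrho)/2,\,2]$ for all $I\in\mathcal I$ and $q\in\{p,kp\}$. Let $\hat J$ minimise $|\Gamma|$ over $\mathcal Y$. Inverting~\eqref{equ:J}, we set
\begin{equation}\label{equ:estimator}
\hat\mu=\hat m(p)-\frac{\hat J\,\hat a_-}{\hat a_+-\hat a_-},\qquad
\hat{\mathfrak e}=1-\frac{\hat\mu}{\hat m(p)} .
\end{equation}
The construction uses $\bar\varrho$, but not $L$.

\subsection{Estimation without a tail condition}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:kernel} to~\ref{ass:break},
\[
|\hat\mu-\mu(x_0)|+|\hat{\mathfrak e}-\mathfrak e|=\OP(T^{-1/4}).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
\textup{(i)} Under Assumptions~\ref{ass:kernel} to~\ref{ass:break}, no estimator of $\mu(x_0)$ or of $\mathfrak e$ has error $\oP(T^{-1/4})$. This holds already for one known step function $g$ and non-increasing kernels. For $\mu(x_0)$, it holds with $b=0$.

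\textup{(ii)} Fix any $L$-Lipschitz $g\colon[0,1]\to[1/L,\bar\varrho]$, any $x\in(0,1]$, and $b=0$. Under Assumptions~\ref{ass:kernel} and~\ref{ass:baseline}, no estimator of $\mu(x)$ has error $\oP(1)$.
\end{theorem}

The next statement has a random past, and compares directly with the stationary problem of~\cite{HM}.

\begin{corollary}\label{coro:stationary}
Let $(\mu,g,\varphi,0)$ satisfy Assumptions~\ref{ass:kernel} to~\ref{ass:break}, with $\int_0^\infty\varphi\leq1$, and let $\mu$ and $g$ be constant on $(-\infty,x_0)$. Let $N$ have intensity $\mu(t/T)+g(t/T)\int_{(-\infty,t)}\varphi(t-s)\dif N_s$, be in its stationary regime until $\tau$, and be observed on $[0,T]$ only. The minimax rate for the reproduction rate $g_-\int_0^\infty\varphi$ is $T^{-1/4}$, and $\hat{\mathfrak e}$ attains it.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:upper} requires stability only for lags up to $T$, and allows $\mu=0$. It therefore covers a process that looks subcritical within the record but is sustained by its remote past alone, in the spirit of~\cite{BM}. Rejecting when $\hat\mu>T^{-1/4}\log T$ is a uniformly consistent test of full endogeneity, $\mu(x_0)=0$, against $\mu(x_0)\geq2T^{-1/4}\log T$.
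\end{remark}

\subsection{The reproduction rate under a tail condition}

\begin{assumption}[Tail]\label{ass:tail}
For a given $\gamma\in(0,1)$, one has $\int_0^\infty\varphi\leq1$ and $b(t)+\int_t^\infty\varphi\leq Lt^{-\gamma}$ for $t>0$.
\end{assumption}

\begin{theorem}\label{thm:tail}
Grant Assumptions~\ref{ass:kernel}, \ref{ass:baseline} and~\ref{ass:tail}, and fix $x\in(0,1/4)\cup(3/4,1)$. The minimax rate for $\varrho(x)$ is $T^{-r}$ in each of the following classes.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:break},
\[
r=\min\Bigl\{\gamma,\ \max\Bigl(\frac14,\frac\gamma{1+\gamma}\Bigr),\ \frac13\Bigr\}.
\]
\item[(ii)] If instead $\mu\geq1/L$ is an unknown constant, and $g$ is $L$-Lipschitz with $\int_0^1g^2-(\int_0^1g)^2\geq L^{-2}$, then $r=\min(\gamma,1/3)$.
\end{enumerate}
The rate $T^{-r}$ is also attained in $L^1[0,1]$. If $r<1/3$, it is the minimax rate for $\int_0^1\varrho$.
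\end{theorem}

\begin{proposition}\label{prop:local}
Let $x\in(0,1/4)$. In either class of Theorem~\ref{thm:tail}, no estimator of $\varrho(x)$ based on the events in $[0,T/4]$ has error $\oP(T^{-\gamma/(2\gamma+1)})$. This applies in particular to every estimator that uses only events within $o(T)$ of $xT$.
\end{proposition}

\section{Conclusion}

\subsection{Findings and perspectives}
In the separable model, a change in the reproduction rate makes its level easier to estimate. One break replaces every assumption on the length of the memory. Under a tail condition, it improves the rate even at dates far from the break.

The identification has a price. The function $g$ must multiply the whole kernel, and the baseline must not jump together with it; Remark~\ref{rem:exclusion} shows that the second condition cannot be dropped. Our results concern rates in the univariate linear model, and we have not studied finite-sample behaviour. A limit law for $\hat{\mathfrak e}$, kernels that approach criticality within the record, and the multivariate case remain open.

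\section{Proofs}

\subsection{Organisation of the proofs and notation}\label{section:organisation}
The constants $c,C>0$ depend only on $L$, $\bar\varrho$, $h$ and, where relevant, $\gamma$ and $x$. We take $T$ large. Write $\mu_t=\mu(t/T)$, $g_t=g(t/T)$, $\tilde N(\dif t)=\dif N_t-m(t)\dif t$ and $\tilde N(f)=\int f\dif\tilde N$. The functions $m$ and $g_t$ are extended by zero outside $[0,T]$. With $\star$ denoting convolution,
\begin{equation}\label{equ:mean}
m(t)=\mu_t+g_tX(t),\qquad X=b+\varphi\star m .
\end{equation}
For a window $I$, let $g_I$ and $m_I$ be the averages of $g_{t_j}$ and $m(t_j)$ over its blocks.

In Sections~\ref{section:organisation} to~\ref{section:spectral} we replace $\varphi$ by $\varphi\mathbf 1_{[0,T]}$, which changes neither the law of $N$ nor $\tphi$. Then $\int\varphi\leq1$, $(1+t)\varphi(t)\leq L$, and both $\varphi(t)$ and $t\varphi(t)$ have total variation at most $C$.

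The next three propositions hold under Assumptions~\ref{ass:kernel} to~\ref{ass:break}. Apart from Proposition~\ref{prop:mean}(b), they also hold when $g$ is $L$-Lipschitz on $[0,1]$, in which case we set $\tau=\infty$ and $J=0$.

\begin{proposition}[Mean intensity]\label{prop:mean}
\textup{(a)} One has $1/L\leq m\leq C$ on $[0,T]$. The function $m$ is Lipschitz on each side of $\tau$, with $|m'(t)|\leq C/t$ before $\tau$ and $|m'(t)|\leq C/(t-\tau)$ after $\tau$.

\textup{(b)} The number $J$ in~\eqref{equ:J} satisfies $c\leq|J|\leq C$ and has the sign of $g_+-g_-$. With $\psi_+=\sum_{l\geq1}g_+^l\varphi^{\star l}$,
\begin{equation}\label{equ:response}
m(\tau+u)-m_-=J\Bigl(1+\int_0^u\psi_+\Bigr)+O(u/T),\qquad0\leq u\leq T-\tau .
\end{equation}
\end{proposition}

\begin{proposition}[Moments]\label{prop:moments}
For bounded $f$, $\E|\tilde N(f)|^2\leq C\|f\|_2^2$. For an interval $U$ of length $|U|\geq1$, $\E[\tilde N(U)^8]\leq C|U|^4$. For a bounded, real, symmetric $K$ supported in $U\times U$,
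\begin{equation}\label{equ:quadratic}
\Var\iint K(t,s)\tilde N(\dif t)\tilde N(\dif s)\leq C\bigl(\|K\|_2^2+|U|\sup K^2\bigr).
\end{equation}
\end{proposition}

\begin{proposition}[Spectral estimates]\label{prop:spectral}
\textup{(a)} If $I\subset[0,T]$ is a short window at distance at least $W$ from $\{0,\tau\}$, then $\E|\hat a_I-g_I\tphi(1)|\leq CT^{-1/3}$.

\textup{(b)} For $I\in\mathcal I$, $\E|\hat a_I-g_I\tphi(1)|\leq CT^{-1/4}$. Moreover,
\[
\E\Bigl|\av_I\bigl[\hat\Lambda_I(Q)+k\log(1-g_I\tphi(kp))-\log(1-g_I\tphi(p))\bigr]\Bigr|\leq CT^{-1/4}.
\]
\end{proposition}

We first deduce Theorem~\ref{thm:upper}, then prove these propositions and the remaining upper bounds. All lower bounds are proved in Section~\ref{section:lower}.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lemma:break}
One has $\hat a_\pm=g_\pm\tphi(1)+\OP(T^{-1/3})$. For any deterministic $q\in[T^{-3/4},kT^{-1/2}]$,
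\[
|\hat m(q)-m_-|+|\hat D(q)-D(q)|=\OP\bigl(q^{1/2}+(qT)^{-1}\bigr).
\]
\end{lemma}

\begin{proof}
There are at most $T^{3/4}$ cells $U=(t,t+\Delta]\subset[0,T]$ with $t\in\Delta\mathbb Z$. Each satisfies $\E[(\tilde N(U)/\Delta)^8]\leq C/T$, so $\max_U|\tilde N(U)|/\Delta=\oP(1)$.

Consider the cell containing $\tau$. The average of $m$ over the preceding cell is $m_-+o(1)$. By~\eqref{equ:response}, its average over the following cell differs from $m_-$ by at least $|J|-o(1)$. Hence two adjacent cell averages differ by at least $|J|/3$. At a grid point of $[T/4,3T/4]$ farther than $A\Delta$ from $\tau$, with $A\geq2$, the two adjacent averages differ by at most $C/A+o(1)$. For a large constant $A$, it follows that $|\hat\tau-\tau|\leq A\Delta$ with probability tending to one.

At most $2A+1$ grid points satisfy this inequality. By a union bound, it suffices to prove the lemma with $\hat\tau$ replaced by any one of them. The claim on $\hat a_\pm$ then follows from Proposition~\ref{prop:spectral}(a), since $|g_I-g_\pm|\leq CT^{-1/3}$ on the two windows. The variances of $\hat m(q)$ and $\hat D(q)$ are $O(q)$. Moving the grid point to $\tau$ changes their means by $O(q\Delta)=O(q^{1/2})$. After this move the means are $m_-$ and $D(q)$ up to $O(1/(qT))$, by Proposition~\ref{prop:mean} and the identity
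\[
q\int_0^\infty e^{-qu}\Bigl(1+\int_0^u\psi_+\Bigr)\dif u=\frac1{1-g_+\tphi(q)}. \qedhere
\]
\end{proof}

Note that $\tphi(1)\geq1/(eL)$, that $c\leq|D(q)|\leq C$, and that $0<D(kp)/D(p)\leq1$. By~\eqref{equ:D},
\[
1-\frac{g_I}{g_+}\Bigl(1-\frac J{D(q)}\Bigr)=1-g_I\tphi(q)\in[1-\bar\varrho,1].
\]
Lemma~\ref{lemma:break} and Proposition~\ref{prop:spectral}(b) therefore give, for $q\in\{p,kp\}$,
\[
\av_I\Bigl[\Bigl|\frac{\hat a_I}{\hat a_+}-\frac{g_I}{g_+}\Bigr|+\bigl|\hat A_I(J,q)-1+g_I\tphi(q)\bigr|\Bigr]=\OP(T^{-1/4}).
\]
As $\mathcal I$ has $O(T^{1/8})$ elements, the maximum of the bracket over $I$ is $\oP(1)$. Thus, with probability tending to one, $J\in\mathcal Y$, all ratios $\hat a_I/\hat a_+$ exceed $c$, $|\hat D(kp)|\leq C$, and $0<\hat D(kp)/\hat D(p)\leq2$. Proposition~\ref{prop:spectral}(b) also yields $\Gamma(J)=\OP(T^{-1/4})$. On the same event, for all $y\in\mathcal Y$,
\[
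\hat D(kp)\Gamma'(y)=\av_I\frac{\hat a_I}{\hat a_+}\Bigl[\frac k{\hat A_I(y,kp)}-\frac{\hat D(kp)}{\hat D(p)\hat A_I(y,p)}\Bigr]
\geq c\Bigl[\frac k2-\frac4{1-\bar\varrho}\Bigr]\geq c .
\]
Consequently $c|\hat J-J|\leq|\Gamma(\hat J)-\Gamma(J)|\leq2|\Gamma(J)|=\OP(T^{-1/4})$. Every statistic in~\eqref{equ:estimator} is now within $\OP(T^{-1/4})$ of its target, and the targets of the denominators are bounded away from zero. Identity~\eqref{equ:J} concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}
Call a function $f$ \emph{tame} if it vanishes on $(-\infty,0)$, $\int|f|\leq C$ and $(1+t)|f(t)|\leq C$. Since $1+t\leq(1+s)+(1+t-s)$, the convolution of two tame functions is tame. The same inequality gives $(1+t)\varphi^{\star l}(t)\leq lL$. Hence the resolvent
\begin{equation}\label{equ:psi}
\psi=\sum_{l\geq1}\bar\varrho^{\,l}\varphi^{\star l}\quad\text{is tame.}
\end{equation}

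Iterating~\eqref{equ:mean} gives $1/L\leq m\leq2L/(1-\bar\varrho)$. As $\varphi$ has bounded variation, $X$ is Lipschitz. So $m$ is Lipschitz apart from a jump $(g_+-g_-)X(\tau)$ at $\tau$. This jump equals $J$, because $g_-X(\tau)=m_--\mu(x_0)$. The bounds on $J$ and its sign follow from $L^{-2}\leq X(\tau)\leq C$.

Differentiating~\eqref{equ:mean} in $t$, we have almost everywhere on $[0,T]$
\[
m'(t)=\mu_t'+g_t'X(t)+g_t\bigl[b'(t)+m(0)\varphi(t)+J\varphi(t-\tau)+\varphi\star m'(t)\bigr].
\]
The first two terms are $O(1/T)$ on $[0,T]$, hence tame. Thus $|m'|\leq f_0+f_0(\cdot-\tau)+\bar\varrho\,\varphi\star|m'|$ for a tame $f_0\geq0$. Iteration gives $|m'|\leq f+f(\cdot-\tau)$, where $f=f_0+\psi\star f_0$ is tame. This proves (a).

For (b), let $y(u)=m(\tau+u)-m_-$ for $u\geq0$, and $y(u)=0$ for $u<0$. Let $m^\circ$ equal $m$ before $\tau$ and $m_-$ afterwards. Then $X(\tau+u)=(b+\varphi\star m^\circ)(\tau+u)+\varphi\star y(u)$. The derivative of $b+\varphi\star m^\circ$ is $b'+m(0)\varphi+\varphi\star(m'\mathbf 1_{(0,\tau)})$. It is tame, hence $O(1/T)$ on $[\tau,T]$. Inserting this in~\eqref{equ:mean},
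\[
y(u)=J+g_+\,\varphi\star y(u)+O(u/T).
\]
Solving this renewal equation gives~\eqref{equ:response}. \qed

\subsection{Proof of Proposition~\ref{prop:moments}}
We use the cluster representation~\cite{HO,RSS}. Immigrants form a Poisson process with intensity $\iota(s)=\mu_s+g_sb(s)\leq2L$ on $[0,T]$. Independently, each event at $s$ has children according to a Poisson process with intensity $g_t\varphi(t-s)$. Let $\mathcal C_s$ be the cluster of an immigrant at $s$. By Campbell's formula for Poisson processes, the $l$-th cumulant measure $\kappa_l$ of $N$ is given by
\[
\int F\dif\kappa_l=\int\iota(s)\,\E\sum_{t_1,\dots,t_l\in\mathcal C_s}F(t_1,\dots,t_l)\dif s,
\]
where repetitions are allowed in the sum. By thinning, $\mathcal C_s$ can be realised as a subset of $s+\mathcal C$, where $\mathcal C$ is a cluster rooted at zero with kernel $\bar\varrho\varphi$. Therefore
\begin{equation}\label{equ:cumulant}
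\int|F|\dif\kappa_l\leq2L\,\E\sum_{u_1,\dots,u_l\in\mathcal C}\int_\R|F(s+u_1,\dots,s+u_l)|\dif s .
\end{equation}
The size of $\mathcal C$ is dominated by the total progeny of a Galton--Watson tree with Poisson$(\bar\varrho)$ offspring. Its moments are finite and bounded independently of $\varphi$.

The first claim follows from~\eqref{equ:cumulant} with $l=2$ and the Cauchy--Schwarz inequality. The second follows because the cumulants of $N(U)$ up to order eight are $O(|U|)$. The variance in~\eqref{equ:quadratic} equals
\[
\int K(t_1,t_2)K(t_3,t_4)\,\bigl[\kappa_4(\dif t_1,\dots,\dif t_4)+2\kappa_2(\dif t_1,\dif t_3)\kappa_2(\dif t_2,\dif t_4)\bigr].
\]
By~\eqref{equ:cumulant}, the first term is at most $C|U|\sup K^2$. In the second, apply~\eqref{equ:cumulant} to each factor, and then the Cauchy--Schwarz inequality to two translates of $|K|$ in $L^2(\R^2)$. This gives $C\|K\|_2^2$. \qed

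\subsection{Proof of Proposition~\ref{prop:spectral}}\label{section:spectral}
Let $I\subset[0,T]$ be a window at distance $d\geq W$ from $\{0,\tau\}$, and let $w\in\{P_1,Q\}$, so that $w\geq0$ and $\int w\leq C$. With $\mathcal F$ the Fourier transform, set
\[
V(\omega)=\frac B{2\pi}|\mathcal Fh(B\omega)|^2,\qquad\chi(\omega)=\min\{1,(B\omega)^{-2}\},\qquad
Z_j(\omega)=\int h_j(t)e^{-\ii\omega t}\tilde N(\dif t).
\]
The function $V$ is an even probability density with second moment $O(B^{-2})$, and $|\mathcal Fh(B\omega)|\leq C\chi(\omega)$. Let $S_I=n^{-1}\sum_j|Z_j|^2$ and $\sigma_I=s_{g_I}\star V$. Both $s_{g_I}$ and $\sigma_I$ take values in $[1/4,(1-\bar\varrho)^{-2}]$.

\begin{lemma}[Local spectrum]\label{lemma:local}
Uniformly in $\omega$, $\E S_I(\omega)=m_I\sigma_I(\omega)+O\bigl(B/d+W^2/(dT)\bigr)$.
\end{lemma}

\begin{proof}
Define $\mathcal Gf(s)=\int g_tf(t)\varphi(t-s)\dif t$. This operator has norm at most $\bar\varrho$ on $L^1(\R)$ and on $L^\infty(\R)$. Let $\mathcal R=(\mathrm{Id}-\mathcal G)^{-1}$ and $\dif M_t=\dif N_t-\lambda_t\dif t$. From~\eqref{equ:model}, $\tilde N(f)=\int f\dif M+\tilde N(\mathcal Gf)$. Hence $\tilde N(f)=\int\mathcal Rf\dif M$ and
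\[
\E|\tilde N(f)|^2=\int|\mathcal Rf|^2m .
\]
Take $f(t)=h_j(t)e^{-\ii\omega t}$ and $a=g_{t_j}$. Define $\mathcal G_a$ and $\mathcal R_a$ by replacing $g_t$ with the constant $a$ on all of $\R$, and let $F=\mathcal R_af$. Then $F$ vanishes after $t_j+B$, and $|F(s)|\leq|f(s)|+\int|f(t)|\psi(t-s)\dif t$. By~\eqref{equ:psi},
\[
|s-t_j|\,|F(s)|\leq C\sqrt B,\qquad\|F\|_1+\|\mathcal Rf\|_1\leq C\sqrt B .
\]
For every real $s\leq t_j+B$ we have $|g_s-a|+|m(s)-m(t_j)|\leq C|s-t_j|/d$. This follows from the Lipschitz condition and Proposition~\ref{prop:mean}(a) when $|s-t_j|\leq d/2$, and from boundedness otherwise. So $(g-a)F$ and $(m-m(t_j))F$ are bounded by $C\sqrt B/d$. The same bound holds for $\mathcal Rf-F=\mathcal R(\mathcal G-\mathcal G_a)F$. Pairing these uniform bounds with the $L^1$ bounds, and using Plancherel's identity,
\[
\E|Z_j(\omega)|^2=m(t_j)\int|F|^2+O(B/d)=m(t_j)\,(s_a\star V)(\omega)+O(B/d).
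\]
Finally, expand $s_a$ around $a=g_I$; its first two derivatives in $a$ are uniformly bounded. The differences $g_{t_j}-g_I$ are $O(W/T)$ and sum to zero, while $m(t_j)-m_I=O(W/d)$. Thus $n^{-1}\sum_jm(t_j)s_{g_{t_j}}=m_Is_{g_I}+O(W^2/(dT))$.
\end{proof}

\begin{lemma}[Centring]\label{lemma:centring}
With $\eta=(B/d)\sup(w\chi)^{1/2}$, one has $\E\int w|\hat S_I-S_I|\leq C\bigl(\int w\chi+\eta+\eta^2\bigr)$.
\end{lemma}

\begin{proof}
Let $\bar m_j$ be the mean of $m$ on $I_j$. The $j$-th integral in $\hat S_I$ equals $Z_j+e_j+e_j^*$, where
\[
e_j=\mathcal F[h_j(m-\bar m_j)],\qquad e_j^*=-B^{-1}\tilde N(I_j)\,\mathcal Fh_j .
\]
Proposition~\ref{prop:moments} gives $\E|Z_j|^2\leq C$ and $\E|e_j^*|^2\leq C\chi^2$. Hence
\[
\E\bigl||Z_j+e_j+e_j^*|^2-|Z_j|^2\bigr|\leq C(\chi+|e_j|+|e_j|^2).
\]
As $|m'|\leq C/d$ on $I$, Plancherel's identity gives $\int(1+B^2\omega^2)|e_j|^2\leq C(B/d)^2$. Therefore $\int w|e_j|^2\leq C\eta^2$, and $\int w|e_j|\leq C\eta$ by Cauchy--Schwarz.
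\end{proof}

\begin{lemma}[Smoothing]\label{lemma:smoothing}
One has $\bigl|\int w(\log\sigma_I-\log s_{g_I})\bigr|\leq C\bigl(\int w\chi+B^{-2}\|w''\|_1\bigr)$.
\end{lemma}

\begin{proof}
Write $s=s_{g_I}$. Since $t\varphi(t)$ has variation at most $C$, its Fourier transform is $O(1/|\omega|)$, and so is $s'(\omega)$. As $s$ is bounded, $|s(\omega-v)-s(\omega)|\leq C\min(1,|v/\omega|)$. The gap in Jensen's inequality is therefore
\[
0\leq\log(s\star V)(\omega)-(\log s)\star V(\omega)\leq C\int V(v)\bigl(s(\omega-v)-s(\omega)\bigr)^2\dif v\leq C\chi(\omega).
\]
Because $V$ is even, $\int w\,[(\log s)\star V-\log s]=\int(w\star V-w)\log s$. Taylor's formula gives $\|w\star V-w\|_1\leq CB^{-2}\|w''\|_1$, and the lemma follows.
\end{proof}

We now linearise the logarithm. Let $\xi_I=(S_I-\E S_I)/m_I$. The variable $S_I(\omega)$ is a quadratic form with kernel $n^{-1}\sum_jh_j(t)h_j(s)\cos(\omega(t-s))$, so~\eqref{equ:quadratic} gives $\E\xi_I(\omega)^2\leq C/n$. The function $\Log$ is bounded and Lipschitz, and for every real $\xi$,
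\[
\Log(\sigma_I+\xi)=\log\sigma_I+\xi/\sigma_I+O(\xi^2).
\]
Replacing $\hat m_I$ by $m_I$ changes $\hat\Lambda_I(w)$ by at most $C\min\{1,|\log(\hat m_I/m_I)|\}\leq C|\hat m_I-m_I|$. The expectation of this bound is $O(W^{-1/2}+B/d)$. Since $B/d\leq1/n$, the three lemmas yield
\begin{equation}\label{equ:expansion}
\hat\Lambda_I(w)=\frac12\int w\log s_{g_I}+Y_I+R_I,\qquad Y_I=\frac12\int\frac{w\,\xi_I}{\sigma_I},
\end{equation}
with
\begin{equation}\label{equ:remainder}
\E|R_I|\leq C\Bigl(\frac1n+\frac{W^2}{dT}+W^{-1/2}+\int w\chi+\frac{\|w''\|_1}{B^2}+\eta+\eta^2\Bigr).
\end{equation}

The term $Y_I$ is a centred quadratic form with kernel
\[
\frac1{2nm_I}\sum_jh_j(t)h_j(s)\,\zeta_I(t-s),\qquad\zeta_I(v)=\int\frac{w(\omega)}{\sigma_I(\omega)}\cos(\omega v)\dif\omega .
\]
Here $\sup|\zeta_I|\leq C$ and $\|\zeta_I\|_2\leq C\|w\|_2$. Average $Y_I$ over consecutive windows whose union is $U$. The resulting kernel satisfies $\sup|K|\leq C/|U|$ and $\|K\|_2^2\leq C\|w\|_2^2/|U|$. By~\eqref{equ:quadratic}, the variance of this average is at most
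\begin{equation}\label{equ:variance}
C\,(1+\|w\|_2^2)/|U| .
\end{equation}

For $w=P_1$, we have $\int w\chi\leq C/B$, $\|w''\|_1+\|w\|_2\leq C$ and $\eta\leq1/n$. Apply~\eqref{equ:remainder} and~\eqref{equ:variance} with $U=I$. On a short window, $\E|Y_I+R_I|\leq CT^{-1/3}$. On a window of $\mathcal I$, where $d\geq T/12$, $\E|Y_I+R_I|\leq CT^{-1/4}$. Since $\hat\Lambda_I(P_1)$ is bounded, \eqref{equ:szego} gives both claims on $\hat a_I$.

For $w=Q$ and $I\in\mathcal I$, formula~\eqref{equ:Q} gives
\[
Q(\omega)\leq\frac{\omega^2}{p^3},\qquad\int\frac{Q(\omega)}{\omega^2}\dif\omega+\|Q''\|_1\leq\frac C{p^2},\qquad\|Q\|_2^2\leq\frac Cp .
\]
The right side of~\eqref{equ:remainder} is then controlled by $1/n$, $(W/T)^2$, $W^{-1/2}$, $(pB)^{-2}$ and $p^{-3/2}/T$, each of which is $O(T^{-1/4})$. By~\eqref{equ:variance}, $\Var(\av_IY_I)\leq C/(pT)=CT^{-1/2}$. Averaging~\eqref{equ:expansion} over $\mathcal I$ and using~\eqref{equ:szego} ends the proof. \qed

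\subsection{Upper bound in Corollary~\ref{coro:stationary}}\label{section:past}
We use two standard inequalities. If $N$ has intensity $\lambda^1$ under $\Prob_1$ and $\lambda^2\geq c$ under $\Prob_2$, the likelihood formula for point processes~\cite[Chapter 7]{DVJ} gives
\begin{equation}\label{equ:KL}
\KL(\Prob_1\|\Prob_2)=\E_1\int_0^T\Bigl(\lambda^1_t\log\frac{\lambda^1_t}{\lambda^2_t}-\lambda^1_t+\lambda^2_t\Bigr)\dif t\leq C\,\E_1\int_0^T(\lambda^1_t-\lambda^2_t)^2\dif t .
\end{equation}
For any event $E$, the data processing inequality gives
\begin{equation}\label{equ:transfer}
\Prob_1(E)\log\frac1{\Prob_2(E)}\leq\KL(\Prob_1\|\Prob_2)+\log2 .
\end{equation}
A bounded divergence thus transfers $\OP$ and $\oP$ statements from $\Prob_2$ to $\Prob_1$.

Conditionally on its past, the process of the corollary follows~\eqref{equ:model} with $b$ replaced by the random function $\mathsf b(t)=\int_{(-\infty,0)}\varphi(t-s)\dif N_s$. Its mean is $b(t)=m_0\int_t^\infty\varphi$, where $m_0=\mu(0)/(1-g_-\|\varphi\|_1)$. The proof of the first bound in Proposition~\ref{prop:moments} applies to the stationary process and gives
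\[
\int_0^T\Var\mathsf b(t)\dif t\leq C\int_0^\infty\!\!\int_t^\infty\varphi^2(u)\dif u\dif t=C\int_0^\infty u\varphi^2(u)\dif u\leq C .
\]
The intensities built from $\mathsf b$ and from $b$ are at least $1/L$ and differ by $g_t(\mathsf b(t)-b(t))$. By~\eqref{equ:KL} and convexity, the divergence between the observed law and the law with deterministic $b$ is bounded in both directions. The two models therefore have the same minimax rate, attained by the same estimators.

With the deterministic $b$, Assumption~\ref{ass:baseline} holds for a larger $L$. Moreover $m=m_0$ on $[0,\tau)$, so $\mathfrak e=g_-\|\varphi\|_1$. Theorem~\ref{thm:upper} applies. \qed

\subsection{Upper bounds in Theorem~\ref{thm:tail}}
For $0<t<\min(\tau,T)$ and $u\geq0$, Proposition~\ref{prop:mean}(a) gives $|m(t-u)-m(t)|\leq C\min(1,u/t)$. By Assumption~\ref{ass:tail}, $\int\min(1,u/t)\varphi(u)\dif u\leq Ct^{-\gamma}$. Hence
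\begin{equation}\label{equ:adiabatic}
X(t)=\|\varphi\|_1m(t)+O(t^{-\gamma}).
\end{equation}
Likewise $\tphi(q)=\|\varphi\|_1+O(q^\gamma)$ for $q\geq1/T$.

Tile $[0,T]$ with short windows. Let $\hat a(x)$ be $\hat a_I$ for the window containing $xT$, and zero on the incomplete final piece. The function $\hat a$ is bounded, and only $O(1)$ windows are within $W$ of $\{0,\tau\}$. By Proposition~\ref{prop:spectral}(a), $\hat a$ estimates $g\,\tphi(1)$ with error $\OP(T^{-1/3})$, both at the fixed point $x$ and in $L^1[0,1]$. It remains to estimate the scalar $\theta=\|\varphi\|_1/\tphi(1)$ at rate $T^{-r}$, and to take $\hat\varrho=\hat\theta\,\hat a$.

\emph{Class (i).} By Lemma~\ref{lemma:break}, it suffices to estimate $\varrho_-=g_-\|\varphi\|_1$ and divide by $\hat a_-$. Letting $t\uparrow\tau$ in~\eqref{equ:adiabatic} gives $\mathfrak e=\varrho_-+O(T^{-\gamma})$. For $\gamma\leq1/3$ we have $r=\min(\gamma,1/4)$, and $\hat{\mathfrak e}$ has the required accuracy.

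For $\gamma>1/3$, let $\gamma'=\min(\gamma,1/2)$ and $q=T^{-1/(1+\gamma')}$, so that $r=\gamma'/(1+\gamma')$. With $\rho=g_+/g_-$, identities~\eqref{equ:J} and~\eqref{equ:D} become $D(q)(1-\rho\varrho_-)=(\rho-1)m_-\varrho_-+O(q^\gamma)$. Thus
\[
\varrho_-=\frac{D(q)}{\rho D(q)+(\rho-1)m_-}+O(q^\gamma).
\]
The denominator is bounded away from zero, because its two terms have the same sign. Insert $\hat D(q)$, $\hat m(q)$ and $\hat a_+/\hat a_-$. By Lemma~\ref{lemma:break}, the error is $\OP(q^\gamma+q^{1/2}+(qT)^{-1}+T^{-1/3})=\OP(T^{-r})$.

\emph{Class (ii).} Consider all windows of the tiling except the first. Put $a_I=g_I\tphi(1)$ and $z_I=\mu/(1-\theta a_I)$. By~\eqref{equ:mean} and~\eqref{equ:adiabatic}, $m(t)=\mu/(1-\varrho(t/T))+O(t^{-\gamma})$. As $\gamma<1$, the average over these windows of $\E|\hat m_I-z_I|+\E|\hat a_I-a_I|$ is $O(T^{-\gamma}+T^{-1/3})$.

Write $\cov$ for the empirical covariance across windows. The relation $z_I=\mu+\theta a_Iz_I$ gives $\theta=\cov(a,z)/\cov(a,az)$. The function $a\mapsto\mu a/(1-\theta a)$ has derivative at least $\mu$, so $\cov(a,az)\geq\mu\cov(a,a)\geq c$. Replacing $(a_I,z_I)$ by $(\hat a_I,\hat m_I)$ therefore estimates $\theta$ with error $\OP(T^{-r})$. \qed

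\section{Proof of the lower bounds}\label{section:lower}
Suppose that two parameters satisfy $\KL(\Prob_1\|\Prob_2)\leq C$, while their targets differ by at least $c\epsilon$. By~\eqref{equ:transfer}, an estimator within $\oP(\epsilon)$ of the second target under $\Prob_2$ remains so under $\Prob_1$. No estimator then has error $\oP(\epsilon)$ under both laws. We exhibit such pairs, writing $u_H=H^{-1}\mathbf 1_{[0,H]}$ and $\varphi_*=u_1/2$.

\subsection{Moving mass between two time scales}\label{section:twoscales}
Let $g=g_-=1/4$ on $[0,1/2)$ and $g=g_+=1/2$ on $[1/2,1]$. Let $T^{-1/2}\leq\epsilon\leq T^{-1/4}$, $\ell=\sqrt T$ and $H=\epsilon T\geq\ell$. Define
\[
z_\pm=\frac1{1-g_\pm(\frac12+\epsilon)},\qquad\beta=\frac{g_+z_+-g_-z_-}{(g_+-g_-)z_-}.
\]
As $T\to\infty$, $\beta\to4/3$. Choose a level $z_0\in\{0,z_-\}$ for the past. Let $z(t)$ equal $z_0$ for $t<0$, $z_-$ on $[0,\tau)$, and $z_+$ afterwards. The two parameters share $g$ and are given by
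\begin{align*}
\varphi_1&=\varphi_*+\epsilon u_\ell,&\mu_1&=1,\\
\varphi_2&=\varphi_*+\beta\epsilon u_H,&\mu_2(t/T)&=1+\epsilon g_t\bigl[z(t)-\beta\,u_H\star z(t)\bigr],
\end{align*}
with $b_i(t)=z_0\int_t^\infty\varphi_i$.

Since $u_H\star z(\tau)=z_-$, the choice of $\beta$ makes $\mu_2$ continuous at the break. Its Lipschitz constant is at most $2\epsilon T/H=2$ for large $T$. Both parameters thus satisfy Assumptions~\ref{ass:kernel} to~\ref{ass:break}. They also satisfy Assumption~\ref{ass:tail} when $\epsilon\leq H^{-\gamma}$, that is, when $\epsilon\leq T^{-\gamma/(1+\gamma)}$.

\begin{lemma}
For this pair, $\KL(\Prob_1\|\Prob_2)\leq C\epsilon^2(T/\ell+\ell)\leq C$.
\end{lemma}

\begin{proof}
Extend $N$ to a measure $\bar N$ by adding $z_0\dif t$ on the negative half-line. Then
\[
\lambda^1_t-\lambda^2_t=\epsilon g_t\bigl[(u_\ell\star\bar N-z)(t)-\beta\,(u_H\star\bar N-u_H\star z)(t)\bigr].
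\]
Under $\Prob_1$ the bracket has variance at most $C/\ell$, by Proposition~\ref{prop:moments}. For its mean, let $\delta=(m-z)\mathbf 1_{[0,T]}$, where $m$ is computed under $\Prob_1$. On $[0,T]$ we have $z=1+g_t\|\varphi_1\|_1z$, and so
\[
\delta=g_t\,\varphi_1\star\delta+g_t\,(\varphi_1\star z-\|\varphi_1\|_1z).
\]
The last term is bounded and vanishes outside $[0,\ell]\cup[\tau,\tau+\ell]$. Young's inequality gives $\|\delta\|_2^2\leq C\ell$. Likewise $\|u_\ell\star z-z\|_2^2\leq C\ell$. The mean of the bracket is $(u_\ell-\beta u_H)\star\delta+u_\ell\star z-z$, whose squared $L^2$ norm is therefore at most $C\ell$. Apply~\eqref{equ:KL}.
\end{proof}

The targets satisfy
\[
\mu_2(\tfrac12)-\mu_1(\tfrac12)=-(\beta-1)g_-z_-\epsilon,\qquad\varrho_2-\varrho_1=(\beta-1)\epsilon\,g .
\]
Taking $\epsilon=T^{-1/4}$ and $z_0=0$ proves Theorem~\ref{thm:lower}(i) for $\mu(x_0)$. Now take $z_0=z_-$. Before the break, both baselines are constant and equal to $z_-(1-g_-\|\varphi_i\|_1)$, so both mean intensities equal $z_-$. Hence $\mathfrak e_2-\mathfrak e_1=(\beta-1)g_-\epsilon$, which proves Theorem~\ref{thm:lower}(i) for $\mathfrak e$. These two parameters are of the form considered in Section~\ref{section:past}, so the lower bound of Corollary~\ref{coro:stationary} follows as well.

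\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Take $b=0$, $(\mu_1,\varphi_1)=(1,\varphi_*)$, and
\[
\varphi_2=\varphi_*+\tfrac14u_T,\qquad\mu_2(x)=1-\frac{g(x)\,\E_1[N_{xT}]}{4T}.
\]
Under $\Prob_1$ we have $1\leq m\leq2$. So $\mu_2\geq1/2$, $\mu_2$ is $L$-Lipschitz, and $\mu_1(x)-\mu_2(x)\geq x/(4L)$. The intensities differ by $g_t\tilde N([0,t))/(4T)$, whose second moment under $\Prob_1$ is $O(1/T)$. By~\eqref{equ:KL} the divergence is bounded. \qed

\begin{remark}\label{rem:exclusion}
The same pair can be used with a step function $g$, and $\mu_2$ then jumps at the break. Uniform consistency is thus lost if the baseline may jump together with $g$.
\end{remark}

\subsection{Lower bounds in Theorem~\ref{thm:tail} and proof of Proposition~\ref{prop:local}}
In class (i), let $g$ be the step function of Section~\ref{section:twoscales}. In class (ii), let $g(y)=\min\{\max(y,1/4),1/2\}$, whose variance exceeds $1/100$.

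With $\mu=1$ and $b=0$, the kernels $\varphi_*+T^{-\gamma}u_T$ and $\varphi_*+2T^{-\gamma}u_{2T}$ agree on $[0,T]$ and give the same law. This yields the lower bound $T^{-\gamma}$ in both classes. In class (i), Section~\ref{section:twoscales} yields the further lower bound $\min(T^{-1/4},T^{-\gamma/(1+\gamma)})$. Both pairs separate $\int_0^1\varrho$ as well as $\varrho(x)$. Finally, with $(\mu,\varphi,b)=(1,\varphi_*,0)$, replace $g(y)$ by $g(y)-(T^{-1/3}-|y-x|)_+$. By~\eqref{equ:KL} the divergence is bounded, which gives the lower bound $T^{-1/3}$ for $\varrho(x)$. The largest of the available bounds is $T^{-r}$ in each class. This proves Theorem~\ref{thm:tail}.

For Proposition~\ref{prop:local} we move slow excitation into the baseline, as in~\cite{HM}. Keep the same $g$, and let $H=T^{1/(2\gamma+1)}$, $\epsilon=H^{-\gamma}$ and $z_-=(1-\frac14(\frac12+\epsilon))^{-1}$. Take
\[
(\mu_1,\varphi_1)=(1,\ \varphi_*+\epsilon u_H),\qquad(\mu_2,\varphi_2)=(1+\epsilon z_-/4,\ \varphi_*),\qquad b_i(t)=z_-\int_t^\infty\varphi_i .
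\]
Both parameters belong to the class. Define $\bar N$ with $z_0=z_-$. On $[0,T/4]$ we have $\lambda^1-\lambda^2=\frac\epsilon4(u_H\star\bar N-z_-)$, which under $\Prob_1$ has mean zero and variance $O(\epsilon^2/H)$. The divergence between the laws restricted to $[0,T/4]$ is thus $O(\epsilon^2T/H)=O(1)$. The two values of $\varrho(x)$ differ by $\epsilon/4=T^{-\gamma/(2\gamma+1)}/4$. \qed

\begin{thebibliography}{99}

\bibitem{BDM} E. Bacry, K. Dayri and J.-F. Muzy (2012). Non-parametric kernel estimation for symmetric Hawkes processes. Application to high frequency financial data. \emph{Eur. Phys. J. B} 85, 157.

\bibitem{BM} P. Br\'emaud and L. Massouli\'e (2001). Hawkes branching point processes without ancestors. \emph{J. Appl. Probab.} 38, 122--135.

\bibitem{CP} S. Clinet and Y. Potiron (2018). Statistical inference for the doubly stochastic self-exciting process. \emph{Bernoulli} 24, 3469--3493.

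\bibitem{DVJ} D. J. Daley and D. Vere-Jones (2003). \emph{An Introduction to the Theory of Point Processes, Vol. I}, 2nd ed. Springer.

\bibitem{DJ} H. T. Davis and R. H. Jones (1968). Estimation of the innovation variance of a stationary time series. \emph{J. Amer. Statist. Assoc.} 63, 141--149.

\bibitem{DGL} T. Deschatre, P. Gruet and A. Lotz (2025). A non-local estimator for locally stationary Hawkes processes. arXiv:2506.02631.

\bibitem{DR} M. Duverger and J. Rousseau (2026). The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

\bibitem{FS12} V. Filimonov and D. Sornette (2012). Quantifying reflexivity in financial markets: toward a prediction of flash crashes. \emph{Phys. Rev. E} 85, 056108.

\bibitem{FS15} V. Filimonov and D. Sornette (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. \emph{Quant. Finance} 15, 1293--1314.

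\bibitem{GJ} A. Gloter and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

\bibitem{HTK} J. Hahn, P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 201--209.

\bibitem{HBB} S. J. Hardiman, N. Bercot and J.-P. Bouchaud (2013). Critical reflexivity in financial markets: a Hawkes process analysis. \emph{Eur. Phys. J. B} 86, 442.

\bibitem{HO} A. G. Hawkes and D. Oakes (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 493--503.

\bibitem{HM} M. Herrera-Mar\'in (2026). Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.

\bibitem{Lee} H. Lee (2026). Event definition and the branching ratio: Hawkes estimates of price-change clustering in the consolidated quote feed. arXiv:2610.36317.

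\bibitem{MM} E. Mammen and M. M\"uller (2023). Nonparametric estimation of locally stationary Hawkes processes. \emph{Bernoulli} 29, 2062--2083.

\bibitem{RS} F. Roueff and R. von Sachs (2019). Time-frequency analysis of locally stationary Hawkes processes. \emph{Bernoulli} 25, 1355--1385.

\bibitem{RSS} F. Roueff, R. von Sachs and L. Sansonnet (2016). Locally stationary Hawkes processes. \emph{Stochastic Process. Appl.} 126, 1710--1743.

\bibitem{So} D. Sornette (2026). Transient supercriticality in Hawkes processes: detection, identifiability, and apparent criticality. arXiv:2610.35159.

\bibitem{SH} D. Sornette and A. Helmstetter (2003). Endogenous versus exogenous shocks in systems with memory. \emph{Physica A} 318, 577--591.

\bibitem{We} P. D. Welch (1967). The use of fast Fourier transform for the estimation of power spectra. \emph{IEEE Trans. Audio Electroacoust.} 15, 70--73.

\end{thebibliography}

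\end{document}
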